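# Local Minima Strike Back: The Complexity of the Free Support Wasserstein Barycenter Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the support of a Wasserstein barycenter is optimized together with the transport plans, the problem is nonconvex, and practical algorithms aim for a local minimum. We prove that descending to a local minimum is PLS-complete, already for uniform measures in the plane. No choice of Newton steps, warm starts or jumps can therefore do it in polynomial time, unless every local search problem can be solved in polynomial time. We also identify a case in which jumps provably succeed. For one uniform input with $n$ atoms and free barycenter weights, occasionally relocating a support point gives an exact local minimum in $O(n^3\log n)$ steps. If we add a second input, prescribe the weights, or allow general masses, the problem is PLS-complete with only two support points. In particular, finding a fixed point of Lloyd's $k$-means algorithm takes polynomial time for unweighted data and is PLS-complete for weighted data, even for $k=2$.

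## 1 Introduction

The Wasserstein barycenter [1] is a standard way to average probability measures while respecting the geometry of the space. For discrete inputs and a given support, it is the solution of a linear program. In many applications the support points are unknown too. The resulting *free support problem* is nonconvex, and it contains $k$-means clustering as the case of a single input.

Work on this problem follows two lines. The first seeks global optima. These are NP-hard to compute in high dimension [3], and also in the plane when the number of support points is limited [5]. Without that limit, there is a polynomial-time algorithm in fixed dimension [2] and an approximation scheme in general [23].

The second line, which dominates in practice, settles for local optima. Cuturi and Doucet [6] alternate between computing transport plans and moving each support point to a centroid. Ge, Wang, Xiong and Ye [9] observe that such alternation can stop at saddle points and poor local minima, and that every round requires a linear program. Their method, MAAIPM, interleaves support updates with interior-point steps and uses "jumps" to escape. This raises a question that NP-hardness does not answer: can any method of this kind reach even one local minimum in polynomial time?

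To our knowledge, the question was open even for $k$-means. Lloyd's algorithm [16] can take exponentially many steps in the plane [22]. Roughgarden and Wang [19] proved that computing its output from a given start is PSPACE-complete, and left open whether finding some local optimum is PLS-complete. Manthey et al. [17] proved PLS-completeness for the Hartigan–Wong heuristic. Its stopping condition is stronger than Lloyd's, so that result does not apply here. Hardness results for stationary points of general constrained problems [8, 15] use objectives without the centroid structure.

In this paper we answer the question, with the following results.

**Hardness in the plane.** For uniform measures in $\mathbb R^2$ and prescribed uniform barycenter weights, finding any local minimum is PLS-complete. With free weights, as in [9], it is PLS-complete to find a local minimum that is no worse than a given starting point (Theorem 4.1).

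**A jump that works, and its limits.** With one input, uniform masses and free weights, a simple descent method with jumps finds an exact local minimum in $O(n^3\log n)$ steps (Theorem 5.1). Dropping any one of these three assumptions makes the problem PLS-complete for two support points (Theorem 4.2).

**No help from a larger support.** In high dimension, the problem stays hard when the algorithm may use any number of support points, provided that it does not split their mass (Theorem 4.3).

The main obstacle to proving hardness is that every atom pulls its centroid towards itself. This stabilizes many assignments, and it prevents a very weak signal from moving a heavy variable. Classical PLS reductions [20] rely on exactly such signals. We avoid them by running a recursive algorithm across many scales, with interactions only between adjacent scales.

Section 2 defines the problems. Section 3 develops the reduction, and Section 4 applies it to barycenters. Section 5 gives the algorithm. All proofs are in the appendix.

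## 2 Background and Preliminaries

Input $t\in\{1,\dots,N\}$ has distinct atoms $q^{(t)}_1,\dots,q^{(t)}_{m_t}\in\mathbb Q^d$ and a positive rational probability vector $a^{(t)}$ of masses. All numbers are written in binary. A *plan* is a list $\Pi=(w,\Pi^{(1)},\dots,\Pi^{(N)})$ with
$$\Pi^{(t)}\in\mathbb R_+^{m\times m_t},\qquad \Pi^{(t)}\mathbf 1=w,\qquad (\Pi^{(t)})^\top\mathbf 1=a^{(t)}.$$
The free support problem is to minimize
$$F(X,\Pi)=\sum_{t,i,j}\pi^{(t)}_{ij}\|x_i-q^{(t)}_j\|^2=\text{const}+N\sum_i w_i\|x_i\|^2-2\sum_{t,i,j}\pi^{(t)}_{ij}\,x_i\cdot q^{(t)}_j \tag{1}$$
over plans $\Pi$ and points $X=(x_1,\dots,x_m)$. The weights are *free* if $w$ is a variable, and *prescribed* if $w=\mathbf 1/m$. Local minima are taken jointly in $(X,\Pi)$ and need not be strict.

With free weights there is a trivial local minimum: put all the mass at the mean and leave the other points far away. We therefore ask for a *proper* local minimum, whose weights are positive and whose points are distinct, and we assume $m\le\max_t m_t$. With prescribed weights, every local minimum is accepted. In the *descent version* of either problem, the answer must also be no worse than a given feasible point.

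Define the residuals
$$\rho_i(X,\Pi)=\sum_{t,j}\pi^{(t)}_{ij}(q^{(t)}_j-x_i).$$
If $w_i>0$, then $\rho_i=0$ says that $x_i$ is the centroid of the mass it receives. A *tuple at $i$* consists of one atom from each input, each sending positive mass to $x_i$.

**Lemma 2.1.**

**a)** $(X,\Pi)$ is a local minimum if and only if $\Pi$ minimizes $F(X,\cdot)$ and every minimizer $\Pi'$ of $F(X,\cdot)$ has $\rho(X,\Pi')=0$.

**b)** If the weights are free and $\Pi$ minimizes $F(X,\cdot)$, then the mean of each tuple at $i$ is at least as close to $x_i$ as to any other support point.

**c)** If $N=1$ and the weights are free, the proper local minima are the partitions into $m$ nonempty clusters in which each atom is strictly closer to its own centroid than to any other.

The class PLS [14] consists of search problems with polynomial-size candidate solutions and three polynomial-time procedures. They produce a first candidate, evaluate its cost, and improve any candidate that is not a valid answer. A polynomial-time algorithm for one PLS-hard problem would give one for the whole class.

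**Lemma 2.2.** The problems with free and prescribed weights, and their descent versions, belong to PLS.

We reduce from the following PLS-complete problem, ITER (see [7]). The input is a Boolean circuit $S$ mapping $\{0,\dots,2^\kappa-1\}$ to itself. Call $v$ *active* if $S(v)>v$. Given that $0$ is active, find an active $v$ such that $S(v)$ is not active.

## 3 General Framework for the Reduction

**A recursion with local checks.** ITER can be solved by two calls to smaller instances, as observed by Harsha, Mitropolsky and Rosen [13]. We need a version in which all operations are local. Call a relation *local* if it is a conjunction of constraints on at most three bits each. Call a map *local* if each output bit depends on at most three input bits.

**Lemma 3.1.** From an instance of ITER one can construct, in polynomial time, local relations $R_0,\dots,R_L$ and local maps $\mathrm{ask}_\ell,\mathrm{ans}_\ell$ for $1\le\ell\le L$ with these properties.

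**a)** $R_0$ is always true, and every string $b$ with $R_L(0,b)$ contains a solution of ITER.

**b)** Suppose that $u$ is active and $R_{\ell-1}(u,a)$ holds. Then $u'=\mathrm{ask}_\ell(u,a)$ is active, and $R_{\ell-1}(u',b)$ implies $R_\ell(u,\mathrm{ans}_\ell(u,a,b))$.

**Balanced bipartite networks.** A *network* has visible nodes $y_i\in\{0,1\}$, hidden nodes $\xi_h\in\{0,1\}$, and a potential with integer coefficients,
$$\sum_{i,h}A_{ih}y_i\xi_h+\sum_i c_iy_i+\sum_h c_h\xi_h .$$
The *field* of a node is the coefficient of its variable when the others are fixed. A state is *stable* if every node with positive field equals 1 and every node with negative field equals 0.

The network is *$\Lambda$-balanced* if each node $v$ has a positive integer scale $\gamma_v$ with two properties. Its bias $c_v$ and its incident weights are multiples of $\gamma_v$, and their absolute values sum to at most $\Lambda\gamma_v$.

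Finding a stable state of an unrestricted symmetric network is PLS-complete [20]. The next lemma shows that polynomial precision at each node is enough.

**Lemma 3.2.** From an instance of ITER one can construct, in polynomial time, a $\Lambda$-balanced network with polynomially bounded $\Lambda$ in which every stable state contains a solution.

Each level of the recursion stores its two answers in registers. An unlocked register follows weak signals from the level below. It locks only when its contents pass the local test, and only then can it drive other registers. Locking devices also appear in the reduction of Skopalik and Vöcking for congestion games [21].

**Gram systems.** A *Gram system* consists of rational vectors $g_1,\dots,g_n$ and rational numbers $\theta_1,\dots,\theta_n$. For $I\subseteq\{1,\dots,n\}$ put
$$\phi_k(I)=\theta_k+g_k\cdot\sum_{l\in I}g_l .$$
The set $I$ is *$\delta$-stable* if $\phi_k(I)\ge-\delta$ for $k\in I$ and $\phi_k(I)\le\delta$ for $k\notin I$. The term $l=k$ is the attraction of an atom to its own centroid.

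For the planar construction we must restrict the directions of the vectors. A *frame* is a family of nonzero rational vectors $e_i^+,e_i^-$, one pair for each visible node. Vectors from different pairs must be orthogonal, and the cosine of the angle within each pair must be at most $-1/3$. The standard basis and its negative form a frame.

**Lemma 3.3.** Given a $\Lambda$-balanced network with its scales, and a frame, one can construct a Gram system and a rational $\delta>0$ in time polynomial in the input size and $\Lambda$. Each $g_k$ is a nonnegative combination of frame vectors, and every $\delta$-stable set yields a stable state of the network.

The proof replaces each visible node by many copies with staggered biases, a device familiar from restricted Boltzmann machines [18]. Here the staggering cancels the self-attraction. Each hidden node remains a single vector. This keeps the visible fields discrete and prevents the copies from stopping halfway.

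## 4 Hardness of Finding Local Minima

**Uniform measures in the plane.** One input pins the support points to the vertices of a large convex polygon. Every other input has one atom along the outer normal of each edge. It then has only two competitive assignments: all its atoms go to the clockwise ends of their edges, or all go to the counterclockwise ends. This choice encodes one index of a Gram system.

**Theorem 4.1.** Let $d=2$ and let every input be uniform on $m$ points.

**a)** With prescribed weights, finding a local minimum is PLS-complete.

**b)** With free weights, the descent version is PLS-complete. The starting point may be taken to match the $j$-th atoms of all inputs to their average, for every $j$.

In both cases it is PLS-hard even to find a plan whose entries are all at distance less than $1/(2m)$ from those of a valid answer.

The last statement applies to interior-point methods, which only approach a vertex. The dimension is optimal, since on the line these instances are solved by sorting.

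**Two support points.** In high dimension the smallest nontrivial support is already hard.

**Theorem 4.2.** For $m=2$, finding a local minimum (proper, if the weights are free) is PLS-complete in each of the following cases:

**a)** one uniform input and prescribed weights;

**b)** two uniform inputs and free weights;

**c)** one input with arbitrary masses and free weights.

Part c) holds for every fixed $m\ge2$. It also holds if we accept any partition into $m$ nonempty clusters in which each atom is at least as close to its own centroid as to any other.

Part c) is weighted $k$-means. Its proof has to exclude the easy local minima that isolate a few outliers.

**Unlimited support.** Call a plan *unsplit* if its weights are positive and there is exactly one tuple at each support point. There is always an exact barycenter with an unsplit plan and at most $\sum_t m_t$ points [4]. An unsplit local minimum is therefore a natural target when support points can be added at will.

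**Theorem 4.3.** With free weights, finding an unsplit local minimum is PLS-hard, even if the algorithm chooses $m$ without restriction.

## 5 An Efficient Method with Jumps

Let $N=1$, with $n>m$ atoms of mass at least $a$, and let the weights be free. Algorithm 1 maintains a partition into nonempty clusters $C_1,\dots,C_m$, with centroids $x_i$ and cost $F$.

> **Algorithm 1: Descent with jumps**
>
> 1. Choose $m$ atoms by farthest-first traversal, and assign every atom to a nearest chosen one.
> 2. While some $q\in C_i$ and $j\ne i$ satisfy $\|q-x_j\|\le\|q-x_i\|$, do one of the following.
>    - *Transfer.* If $\|x_i-x_j\|^2>2F/n$, move $q$ to $C_j$.
>    - *Jump.* Otherwise merge $C_i$ and $C_j$. Then make the atom that contributes most to the cost a cluster of its own.

The moves themselves are known. The initialization is due to Gonzalez [10], and relocating a center to a data point is the basis of J-means [11]. Har-Peled and Sadri [12] bound single transfers in terms of the spread of the data. With the threshold above, the dependence on the data disappears.

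**Theorem 5.1.** Algorithm 1 returns a proper local minimum after at most $\frac{n}{2a^2}\ln\frac2a$ steps, each using $O(nmd)$ arithmetic operations. For a uniform input this is at most $\frac12n^3\ln(2n)$ steps.

**Scope of the results.** The hard instances use exponentially separated scales, so they do not contradict the good behavior observed on typical data in [9]. We do not determine the complexity of finding a fractional stationary point that is not a local minimum. We also leave open the case in which $N$ and $d$ are both constant, and whether the starting point can be removed from Theorem 4.1 b).

## A Proof of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* **a)** Expanding (1) gives
$$F(X+\Delta,\Pi)=F(X,\Pi)-2\sum_i\Delta_i\cdot\rho_i(X,\Pi)+N\sum_iw_i\|\Delta_i\|^2. \tag{2}$$
Let $(X,\Pi)$ be a local minimum. Since $F(X,\cdot)$ is linear, $\Pi$ minimizes it. If $\Pi'$ is another minimizer, then $(X,(1-\tau)\Pi+\tau\Pi')$ has the same value, so it is a local minimum for all small $\tau\ge0$. Its residuals vanish by (2), and linearity gives $\rho(X,\Pi')=0$.

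Conversely, assume the condition, and let $\Pi'$ be a vertex of the polytope of plans. For small $\Delta$ we have $F(X+\Delta,\Pi')\ge F(X,\Pi)$. This follows from (2) if $\Pi'$ is a minimizer, and from continuity otherwise. There are finitely many vertices, and the inequality extends to their convex combinations.

**b)** A small amount of a tuple can be moved from $i$ to $i'$ without losing feasibility. If its mean is $\bar q$, the cost changes at rate $N(\|x_{i'}-\bar q\|^2-\|x_i-\bar q\|^2)$. This rate must be nonnegative.

**c)** For such a partition the optimal plan is unique, so a) applies. Conversely, in a proper local minimum each atom goes only to nearest points. Suppose that $q$ sends mass to $x_i$ and is equally close to another support point. Then $q\neq x_i$, and moving this mass gives an optimal plan with $\rho_i\ne0$, contrary to a). ∎

*Proof of Lemma 2.2.* The candidates are the vertices $\Pi$ of the polytope of plans, with cost $G(\Pi)=\min_XF(X,\Pi)$. The costs are rationals of polynomial length, so they can be scaled and rounded to integers without changing their order. Given $\Pi$, let $X$ consist of its centroids, with unused points placed anywhere.

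Suppose that the weights are free and the pair is not proper. After merging coincident points, some point is unused. Since $m\le\max_t m_t$, some used point $x_i$ receives two atoms of one input. Hence some tuple at $i$ has mean different from $x_i$. Place the unused point at this mean. By Lemma 2.1 b) the plan is no longer optimal, so linear programming gives a vertex of smaller cost.

Otherwise, test Lemma 2.1 a) by solving the linear program and then maximizing and minimizing each coordinate of $\rho$ over its optimal face. If the test fails, we obtain a vertex $\Pi'$ with a smaller value of $F(X,\cdot)$, or with the same value and a nonzero residual. By (2), $G(\Pi')<G(\Pi)$ in both cases.

For the descent version, admit only vertices whose cost is at most the starting value. One is obtained by solving the linear program at the starting support. ∎

## B Proof of Lemma 3.1

A *$j$-block* is an interval of integers $[c2^j,(c+1)2^j)$. For $0\le j\le\kappa$, let $\chi_j(v)=1$ if $v$ is active and either $v$ is a solution or $S(v)$ lies in a later $j$-block than $v$. Thus $\chi_0$ recognizes active numbers and $\chi_\kappa$ recognizes solutions.

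Build a circuit of fan-in two that computes $S(v)$ and all $\chi_j(v)$. Number its wires $1,\dots,W$ in topological order, beginning with the inputs. The *transcript* of $v$ is the string of wire values. Put $L=W+\kappa$.

**Levels $0\le\ell\le W$.** Let $R_\ell(u,b)$ say that the first $\ell$ bits of $b\in\{0,1\}^W$ agree with the transcript of $u$. This is a conjunction of input equalities and gate equations. Let $\mathrm{ask}_\ell(u,a)=u$. Let $\mathrm{ans}_\ell(u,a,b)$ be $b$ with wire $\ell$ recomputed from $u$ or from earlier wires. Property b) is immediate.

**Levels $\ell=W+j$ with $1\le j\le\kappa$.** Let $R_\ell(u,b)$ say that $b$ is the transcript of some $v$ in the same $j$-block as $u$ with $\chi_j(v)=1$. This consists of gate equations, equalities of leading bits and one flag, so it is local. For active $u$, the same description with $j=0$ agrees with $R_W$.

Let $a$ be the transcript of $v_1$. If $\chi_j(v_1)=1$, let $\mathrm{ask}_\ell=u$ and $\mathrm{ans}_\ell=a$. Otherwise let $\mathrm{ask}_\ell=S(v_1)$ and $\mathrm{ans}_\ell=b$. Each output bit selects one of two input bits according to one bit of $a$. This defines local maps on all strings.

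In the first case, b) is clear. In the second case, $\chi_{j-1}(v_1)=1$ and $\chi_j(v_1)=0$. So $S(v_1)$ is active and lies in the upper half of the $j$-block of $u$. If $R_{\ell-1}(S(v_1),b)$ holds, then $b$ is the transcript of some $v_2$ in this upper half with $\chi_{j-1}(v_2)=1$. Either $v_2$ is a solution or $S(v_2)$ lies beyond the whole $j$-block. Hence $\chi_j(v_2)=1$, which proves b).

Finally, $R_L(0,b)$ gives a number $v$ with $\chi_\kappa(v)=1$, which proves a). ∎

## C Proof of Lemma 3.2

**Rules.** For a conjunction $C$ of visible literals, let $\operatorname{f}(C)$ be the number of its false literals. This is an affine function of the visible variables. A *rule* $C\Rightarrow\lambda$ of strength $T$, where $\lambda$ is a literal on another variable, is a hidden node with field
$$T\,(1+\lambda-3\operatorname{f}(C)).$$
In a stable state the rule is on exactly when $C$ is true. When on, it pushes $\lambda$ towards true with force $T$, and each literal of $C$ towards true with force $3T$. When off, it contributes to no visible field.

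**Visible nodes.** There are query strings $u_0,\dots,u_{L-1}$. Each level $\ell=1,\dots,L$ has two *latches*. A latch has a register $r\in\{0,1\}^W$, a switch bit $s$ and its own alarm bit $z$. It also has a test, a source and an enabling condition:

| Register $r$ | Switch $s$ | Test | Source | Enabling condition |
|---|---|---|---|---|
| $a_\ell$ | $\alpha_\ell$ | $R_{\ell-1}(u_\ell,a_\ell)$ | $b_{\ell-1}$ | $\beta_{\ell-1}$ |
| $b_\ell$ | $\beta_\ell$ | $R_\ell(u_\ell,b_\ell)$ | $\mathrm{ans}_\ell(u_\ell,a_\ell,b_{\ell-1})$ | $\alpha_\ell\wedge\beta_{\ell-1}$ |

We treat $u_L=0$, $b_0=0$ and $\beta_0=1$ as constants.

**Hidden nodes.** Let $U$ be the total number of hidden nodes described below, and put $B=10U$. At level $\ell$ write $E=B^{2\ell-2}$ and $H=B^{2\ell+3}$. Consider a latch of this level whose test has $J$ constraints and whose enabling condition is $C_0$. It has three kinds of hidden nodes.

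1. *Checkers.* For each constraint, and each satisfying assignment $C$ of its variables, there is a node of strength $H$ with field
$$H(s-3\operatorname{f}(C))+E(1-2z).$$
2. *Copy rules.* For each bit $i$, and each assignment $C$ of the variables on which bit $i$ of the source depends, let $c$ be the resulting value. There is a rule $C_0\wedge C\Rightarrow(r_i=c)$ of strength $B^{2\ell}$.
3. *Alarm rules.* For the same $i$, $C$ and $c$, there is a rule $C_0\wedge C\wedge(r_i\neq c)\Rightarrow z$ of strength $B^{2\ell-1}$.

The switch has bias $-(J-\frac12)H$ and the alarm bit has bias $-E$. All other visible biases are zero.

Level $\ell$ also has *query rules* of strength $B^{2\ell+2}$. For each bit $i$ and each $c\in\{0,1\}$ there is a rule
$$\neg\alpha_\ell\wedge(u_{\ell,i}=c)\Rightarrow(u_{\ell-1,i}=c).$$
For each assignment $C$ of the variables on which bit $i$ of $\mathrm{ask}_\ell(u_\ell,a_\ell)$ depends, with resulting value $c$, there is a rule $\alpha_\ell\wedge C\Rightarrow(u_{\ell-1,i}=c)$.

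**Size and balance.** By locality, $U$ is polynomially bounded and every conjunction has at most six literals. All coefficients of level $\ell$ are multiples of $B^{2\ell-2}$. Each node meets at most two consecutive levels. If $\ell$ is the lowest level it meets, the absolute values of its coefficients sum to at most $B^{2\ell+6}$. So the network is $B^8$-balanced.

Fix a stable state. We use the following bound repeatedly: all hidden nodes of strength at most $T/B$ together contribute at most $3UT/B<T/2$ in absolute value to any visible field.

**Step 1: the queries are correct.** For each bit of $u_{\ell-1}$, exactly one query rule with that target is on. Its other neighbors belong to level $\ell-1$ and have strength at most $B^{2\ell+1}$. Therefore
$$u_{\ell-1}=\begin{cases}u_\ell,&\alpha_\ell=0,\\ \mathrm{ask}_\ell(u_\ell,a_\ell),&\alpha_\ell=1.\end{cases} \tag{3}$$

**Step 2: if $s=1$, the test holds.** A checker whose conjunction is false has negative field. So at most one checker per constraint is on, and only if that constraint holds. Every rule that mentions $s$ has strength at most $H/B$. Hence $s=1$ if and only if $J$ checkers are on.

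**Step 3: if the latch is enabled and $s=0$, then the register equals the source and the test fails.** The bias and the checkers contribute between $-(2U+1)E$ and $-E$ to the field of $z$. Each alarm rule that is on contributes $BE$. So $z=1$ exactly when the register differs from the source.

Suppose that they differ in bit $i$. Then $z=1$, and since $s=0$, all checkers of the latch are off. Every rule outside the latch that mentions $r_i$ has $s$ as a premise, so it is off too. The only neighbors of $r_i$ that are on are one copy rule and the weaker alarm rules. Stability forces $r_i$ to equal the source bit, a contradiction.

Thus the register equals the source and $z=0$. Every checker whose conjunction is true now has field $E>0$. If the test held, $J$ checkers would be on and $s$ would be 1.

**Step 4: all switches are on.** By (3), Step 2 and Lemma 3.1 b), downward induction from $u_L=0$ shows that every $u_\ell$ is active.

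We prove by upward induction that $\beta_\ell=1$ and $R_\ell(u_\ell,b_\ell)$ holds. This is true for $\ell=0$. Assume it for $\ell-1$.

If $\alpha_\ell=0$, then $u_{\ell-1}=u_\ell$ by (3), and $a_\ell=b_{\ell-1}$ by Step 3. The first test then holds by the induction hypothesis, contrary to Step 3. So $\alpha_\ell=1$. It follows that $R_{\ell-1}(u_\ell,a_\ell)$ holds and $u_{\ell-1}=\mathrm{ask}_\ell(u_\ell,a_\ell)$.

The second latch is now enabled, and its source satisfies its test by Lemma 3.1 b). Step 3 gives $\beta_\ell=1$, and Step 2 gives $R_\ell(u_\ell,b_\ell)$.

In particular $R_L(0,b_L)$ holds, so $b_L$ contains a solution. ∎

## D Proof of Lemma 3.3

Put $K=144\Lambda^2$ and $\delta=1/(8K)$. For each visible node $i$, scale $e_i^+$ by a power of two to obtain a vector $v_i$ with
$$K\gamma_i/8\le\|v_i\|^2\le K\gamma_i/2.$$
Let $g_{ih}$ be the nonnegative multiple of $e_i^+$ or $e_i^-$ with $g_{ih}\cdot v_i=A_{ih}$. The angle condition gives $\|g_{ih}\|\le3|A_{ih}|/\|v_i\|$.

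The Gram system has one index for each hidden node $h$, with vector $g_h=\sum_ig_{ih}$ and $\theta_h=c_h$. It has $K$ indices $(i,k)$, $1\le k\le K$, for each visible node $i$, with vector $v_i/K$ and
$$\theta_{(i,k)}=\frac1K\Big(c_i+\frac{\gamma_i}2-\frac{k-1/2}{K}\|v_i\|^2\Big).$$

Let $I$ be $\delta$-stable. Set $\xi_h=1$ exactly when $h\in I$, and let $n_i$ count the indices $(i,k)$ in $I$. Write $f_i=c_i+\sum_hA_{ih}\xi_h$ for the field of $i$. Then
$$K\phi_{(i,k)}(I)=f_i+\frac{\gamma_i}2+\frac{n_i-k+1/2}{K}\|v_i\|^2 .$$

If $f_i\ge0$ and $n_i<K$, some $(i,k)\notin I$ has $k\le n_i+1$. For this index $\phi_{(i,k)}(I)\ge\gamma_i/(4K)>\delta$, a contradiction.

If $f_i<0$, then $f_i\le-\gamma_i$. If also $n_i>0$, some $(i,k)\in I$ has $k\ge n_i$. For this index $\phi_{(i,k)}(I)\le-\gamma_i/(4K)<-\delta$, again a contradiction.

So $y_i=n_i/K$ is 0 or 1, and every visible node is stable.

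For a hidden node with field $f_h=c_h+\sum_iA_{ih}y_i$, we have
$$|\phi_h(I)-f_h|\le\sum_i\sum_{h'}\|g_{ih}\|\,\|g_{ih'}\|\le\sum_i\frac{9|A_{ih}|\Lambda\gamma_i}{\|v_i\|^2}\le\frac{72\Lambda^2\gamma_h}{K}=\frac{\gamma_h}2 .$$
If $f_h\ne0$, then $|f_h|\ge\gamma_h$. So $\phi_h(I)$ has the same sign as $f_h$ and absolute value at least $1/2>\delta$. Thus $h$ is stable too. ∎

## E Proof of Theorem 4.1

In this and the next two sections, we start from the Gram system given by Lemmas 3.2 and 3.3 and recover a $\delta$-stable set from any valid answer. The constructions use a small parameter $\varepsilon$. Constants in $O(\cdot)$ may depend on the Gram system but not on $\varepsilon$, and they have polynomially many bits. We can therefore take $\varepsilon=2^{-P}$ for a sufficiently large polynomial $P$ in the input size. Membership in PLS follows from Lemma 2.2.

**The polygon and the frame.** Let $m$ be three times the number of visible nodes. Put $z_j=(j,j^2)$ for $1\le j\le m$, with subscripts read cyclically, and
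$$\nu_j=(2j+1,-1)\quad(j<m),\qquad \nu_m=(-m-1,1).$$
The integer $\nu_j\cdot z_i$ is maximized over $i$ exactly at $j$ and $j+1$.

Let $D_j\in(\mathbb R^2)^m$ have $\nu_j$ in position $j+1$, have $-\nu_j$ in position $j$, and vanish elsewhere. Set $e_i^+=D_{3i-2}$ and $e_i^-=D_{3i-1}$. Different pairs have disjoint supports. The cosine within a pair is $-\frac12$ times the cosine between its two normals. These normals make an angle of at most $\arctan(1/3)$, so we have a frame.

By Lemma 3.3 we may write $g_k=\sum_jr_{kj}D_j$ with $r_{kj}\ge0$. Define
$$Q_k=(r_{k1}\nu_1,\dots,r_{km}\nu_m),\qquad s_k=\theta_k-g_k\cdot\sum_{l=1}^nQ_l .$$

**The inputs.** There are $N=n+1$ uniform measures. Input 0 has atoms $z_j/\varepsilon^2$. Input $k\geq1$ has atoms
$$q_{k1}=(r_{k1}+\varepsilon)\nu_1+\varepsilon^2s_k(1,0),\qquad q_{kj}=(r_{kj}+\varepsilon)\nu_j\quad(j\ge2).$$
These are distinct for small $\varepsilon$.

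**a)** Let $(X,\Pi)$ be a local minimum. For fixed $X$, the problem separates into $N$ assignment problems. Two optimal permutations for the same input would give different residuals, since its atoms are distinct. By Lemma 2.1 a), the optimal plan is therefore unique and consists of permutation matrices divided by $m$.

Relabel the support points so that $x_i$ receives $z_i/\varepsilon^2$. Then $Nx_i=z_i/\varepsilon^2+O(1)$. The permutation $\tau$ used by input $k$ maximizes
$$\sum_jNx_{\tau(j)}\cdot q_{kj}=\varepsilon^{-2}\sum_j(r_{kj}+\varepsilon)\,\nu_j\cdot z_{\tau(j)}+O(1).$$
If $\tau(j)\notin\{j,j+1\}$ for some $j$, then $\tau$ loses at least $1/\varepsilon-O(1)$ against the identity. So $\tau$ is the identity or the cyclic shift. Let $I$ be the set of inputs that use the shift.

Let $\tilde g_k\in(\mathbb R^2)^m$ have $q_{k,j-1}-q_{kj}$ in position $j$, and put $Z=(z_1,\dots,z_m)$. Then $\tilde g_k=g_k+O(\varepsilon)$, and
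$$\tilde g_k\cdot Z=\sum_jq_{kj}\cdot(z_{j+1}-z_j)=\varepsilon^2s_k .$$
Since the support points are centroids,
$$NX=\varepsilon^{-2}Z+\sum_{l=1}^nQ_l+\sum_{l\in I}g_l+O(\varepsilon).$$
The advantage of the shift over the identity for input $k$ is thus
$$\tilde g_k\cdot NX=\phi_k(I)+O(\varepsilon).$$
It is nonnegative for $k\in I$ and nonpositive otherwise. Hence $I$ is $\delta$-stable.

**b)** Let $(X,\Pi)$ be a proper local minimum that is no worse than the stated starting point. Put
$$\bar z_i=\frac1{w_i}\sum_j\pi^{(0)}_{ij}z_j,\qquad V=\sum_{i,j}\pi^{(0)}_{ij}\|z_j-\bar z_i\|^2 .$$
Then $Nx_i=\bar z_i/\varepsilon^2+O(1)$. When the support points are centroids, (1) equals $\text{const}-N\sum_iw_i\|x_i\|^2$. Also $\sum_iw_i\|\bar z_i\|^2=\frac1m\sum_j\|z_j\|^2-V$. Hence
$$N\varepsilon^4F=\text{const}+V+O(\varepsilon^2),$$
where the constant does not depend on the plan.

The starting point has $V=0$, so our point has $V=O(\varepsilon^2)$. Each $z_j$ is then within $O(\varepsilon)$ of some $\bar z_i$. There are $m$ of each, so after relabeling $\bar z_i=z_i+O(\varepsilon)$.

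By Lemma 2.1 b), a tuple containing $z_j/\varepsilon^2$ can only be at $j$. Thus $w=\mathbf 1/m$. The point is then a local minimum with prescribed weights, and a) applies.

In both cases every entry of $\Pi^{(t)}$ is 0 or $1/m$. Rounding proves the last statement of the theorem. ∎

## F Proof of Theorem 4.2

Use the standard frame, and let $\mathbf e_k$ be the unit vectors of $\mathbb R^n$. For a) and b), put
$$\eta_k=2\theta_k+g_k\cdot\sum_{l=1}^ng_l,\qquad q_k=(g_k,\varepsilon\mathbf e_k,\varepsilon\eta_k),\qquad q_0=(0,0,1/\varepsilon).$$
For $\sigma\in\{\pm1\}^n$ and $I=\{k:\sigma_k=1\}$, we have
$$q_k\cdot\Big(q_0+\sum_{l=1}^n\sigma_lq_l\Big)=2\phi_k(I)+O(\varepsilon^2)\qquad(k\ge1). \tag{4}$$

**a)** The input is uniform on $\pm q_0,\dots,\pm q_n$. At a local minimum, $x_2=-x_1$. Choose signs with $\sigma_kq_k\cdot x_1\ge0$. After exchanging the two points if necessary, $\sigma_0=1$.

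The plan that sends $\sigma_kq_k$ to $x_1$ and $-\sigma_kq_k$ to $x_2$ is optimal. Lemma 2.1 a) gives $(n+1)x_1=q_0+\sum_{l\ge1}\sigma_lq_l$. By (4), $I$ is $\delta$-stable.

**b)** The first input is uniform on $\pm q_1,\dots,\pm q_n$. The second is uniform on $\pm p$, where $p=q_0/n$. Consider a proper local minimum, labeled so that $w_1\le1/2$. Both inputs have mean zero, so $x_2=-(w_1/w_2)x_1$.

If $x_1\cdot p=0$, all couplings of $w$ with the second input have the same cost but different residuals. This contradicts Lemma 2.1 a). Since the inputs are symmetric about the origin, we may assume $x_1\cdot p>0$. Then $x_1$ receives only $p$ from the second input, so $x_1=p/2+O(1)$.

If $w_1<1/2$, some tuple at 2 contains $p$. Its mean is $p/2+O(1)$, which is closer to $x_1$ than to $x_2$. This contradicts Lemma 2.1 b).

Hence $w_1=1/2$ and $x_2=-x_1$. Choosing signs as in a) gives $2nx_1=q_0+\sum_{l\ge1}\sigma_lq_l$, and (4) again shows that $I$ is $\delta$-stable.

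**c)** *Construction.* We describe the masses before normalization. Let $p=(0,2\varepsilon)$, and let $T$ be the least integer with $(2/3)^T\le\varepsilon^5$. Define layers of points by
$$q_{k0}=(g_k,\varepsilon),\qquad q_{k,\ell+1}=\tfrac23q_{k\ell}+\tfrac13p\quad(0\le\ell<T).$$
For $\ell\ge1$, the point $q_{k\ell}$ is an atom of mass $\varepsilon^{-4\ell}$, called a *guide*. Let $M$ be the total mass of the guides and $\hat p$ their centroid. Summing geometric series gives $\hat p=p+O(\varepsilon^5)$.

Write $\psi(q,x)=q\cdot x-\|x\|^2/2$. A point $q$ is closer to $x$ than to $x'$ exactly when $\psi(q,x)>\psi(q,x')$. Note that $\psi(q_{k0},p)=0$.

Obtain $\tilde q_k$ from $q_{k0}$ by changing its last coordinate so that $\psi(\tilde q_k,\hat p)=\theta_k/M$. The last coordinate of $\hat p$ is at least $\varepsilon$, so the change is $O(\varepsilon^4)$. The atoms of layer 0 are the points $\tilde q_k$, each of mass 1.

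Finally, place an *anchor* of mass $M^2/\varepsilon^4$ at the origin. Coincident atoms are merged, and are then regarded as lying in the same cluster. Since $T=O(\log(1/\varepsilon))$, the instance has polynomial size.

*All guides lie in one cluster.* Consider any partition into two nonempty clusters in which each atom is at least as close to its own centroid as to the other. By Lemma 2.1 c), this covers all proper local minima.

The cluster of the anchor has centroid $x'=O(\varepsilon^4/M)$, so $\psi(q,x')=O(\varepsilon^4/M)$ for every atom $q$. Let $C$ be the other cluster and $x$ its centroid. The last coordinate of $x$ is at least $\varepsilon/2$.

Let $\ell$ be the highest layer that meets $C$. The lower layers make up an $O(\varepsilon^4)$ fraction of the mass of $C$. So $x$ is within $O(\varepsilon^4)$ of the convex hull of the points $q_{k\ell}$, and some $k$ has $q_{k\ell}\cdot x\ge\|x\|^2-O(\varepsilon^4)$. If $\ell<T$, then $p\cdot x\ge0$ gives
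$$\psi(q_{k,\ell+1},x)\ge\tfrac16\|x\|^2-O(\varepsilon^4)\ge\tfrac1{24}\varepsilon^2-O(\varepsilon^4).$$
This puts $q_{k,\ell+1}$ in $C$, a contradiction.

Hence $\ell=T$ and $x=p+O(\varepsilon^4)$. Every guide $q$ has $\psi(q,p)\ge\frac23\varepsilon^2$, so every guide lies in $C$.

*Decoding.* Let $I=\{k:\tilde q_k\in C\}$. Then $x=\hat p+\Delta$, where
$$\Delta=\frac1{M+|I|}\sum_{l\in I}(\tilde q_l-\hat p),\qquad \tilde q_l-\hat p=(g_l,0)+O(\varepsilon).$$
Therefore
$$M\psi(\tilde q_k,x)=M\psi(\tilde q_k,\hat p)+M(\tilde q_k-\hat p)\cdot\Delta-\tfrac M2\|\Delta\|^2=\phi_k(I)+O(\varepsilon).$$
Comparing this with $M\psi(\tilde q_k,x')=O(\varepsilon^4)$ shows that $I$ is $\delta$-stable.

*Larger $m$.* Take an instance for $m$ clusters, with total mass 1 and all atoms within distance $R$ of the origin. Add an atom of mass 1 at distance $10R$ from the origin, and ask for $m+1$ clusters.

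The cluster of the new atom has its centroid at distance at least $4.5R$ from the origin. All other centroids lie within distance $R$. No old atom can therefore belong to this cluster, and the other $m$ clusters solve the old instance. ∎

## G Proof of Theorem 4.3

Use the standard frame. The vectors $q_k=(g_k,\varepsilon\mathbf e_k)$ are linearly independent, so we can compute rational points $z_0,\dots,z_n$ with
$$q_k\cdot z_0=\theta_k,\qquad q_k\cdot z_k=-\tfrac12\|q_k\|^2,\qquad q_k\cdot z_j=-1/\varepsilon\quad(j\neq0,k).$$
Put $\mu=1/(3n+1)$ and $N=n+1$. Input 0 has mass $\mu$ at $z_0$ and mass $3\mu$ at each other $z_j$. Input $k$ has mass $2\mu$ at $q_k$ and its remaining mass at the origin.

In an unsplit local minimum, every support point satisfies $Nx=z_j+\sum_{l\in I}q_l$ for some $j$ and $I$. Call $j$ its *type*.

By (1), input $k$ sends $q_k$ to the points with the largest values of $q_k\cdot x$. Points of type $k$ have total weight $3\mu$, and their values exceed those of all types other than 0 and $k$. So only types 0 and $k$ receive $q_k$, and type $k$ receives between $\mu$ and $2\mu$ of it. The support therefore contains points $x'$ and $x''$ with
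$$Nx'=z_k,\qquad Nx''=z_k+q_k .$$
They have equal norms. In the second form of (1), their tuples thus contribute equally per unit of mass.

Now take a point of type 0, say $Nx=z_0+\sum_{l\in I}q_l$. If $k\in I$, replace a small mass $\tau$ of $q_k$ at $x$ by the origin. At the same time, decrease the tuple at $x'$ by $\tau$ and increase the tuple at $x''$ by $\tau$. The new plan is feasible, and its cost differs by $2\tau\,q_k\cdot x$. Hence $q_k\cdot x\ge0$. If $k\notin I$, the reverse exchange gives $q_k\cdot x\le0$.

Since $q_k\cdot Nx=\phi_k(I)+O(\varepsilon^2)$, the set $I$ is $\delta$-stable. ∎

## H Proof of Theorem 5.1

Since $n>m$, every partition has $F>0$, and $a\le1/2$. We show that each step multiplies $F$ by at most $1-2a^2/n$. Write $D=\|x_i-x_j\|$.

**Transfer.** We have $\|q-x_i\|\ge D/2>0$, so $C_i$ stays nonempty. Let $b\ge a$ be the mass of $q$. By the update formula for the variance, the cost falls by
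$$\frac{bw_i}{w_i-b}\|q-x_i\|^2-\frac{bw_j}{w_j+b}\|q-x_j\|^2\ \ge\ b^2\Big(\frac1{w_i-b}+\frac1{w_j+b}\Big)\|q-x_i\|^2 .$$
The bracket is at least $4/(w_i+w_j)\ge4$. So the decrease is at least $a^2D^2>2a^2F/n$.

**Jump.** Merging raises the cost by
$$\frac{w_iw_j}{w_i+w_j}D^2\le\frac{D^2}4\le\frac F{2n}.$$
The most expensive atom then contributes at least $F/n>0$, so it is not alone in its cluster. Separating it saves at least its contribution. The net decrease is at least $F/(2n)\ge2a^2F/n$.

**Number of steps.** Continue the farthest-first traversal for one more atom, and let $R$ be its distance from the first $m$. The initial cost is at most $R^2$.

The $m+1$ chosen atoms are at mutual distance at least $R$, and every partition puts two of them together. So every partition costs at least $aR^2/2$. The algorithm therefore stops within $\frac n{2a^2}\ln\frac2a$ steps.

Each step can recompute all centroids and distances in $O(nmd)$ operations. When the algorithm stops, Lemma 2.1 c) shows that its partition is a proper local minimum. ∎
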